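# Persistent Contrastive Divergence Without Mixing, with Applications to Low-Temperature Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent contrastive divergence (PCD) fits an unnormalized model by advancing Markov chains between parameter updates without restarting them. Its convergence theory assumes that these chains mix, although PCD is routinely applied to models for which mixing takes exponential time. We remove this assumption for well-specified exponential families. When a replay buffer is initialized at the $n$ data points, PCD with one sampler step per update and the classical $1/k$ learning rate has squared error $O(1/n)$, up to a logarithm that disappears for long runs. The bound involves no spectral gap and allows each chain to take polynomially many steps. We identify the leading term of the averaged iterate, which attains the Cramér–Rao bound once the sufficient statistics have decorrelated, even if the chains have not mixed. We also show that initialization at the data is necessary. As an application, PCD learns every bounded-width Ising model in polynomial time.

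## 1 Introduction

Maximum likelihood estimation in an unnormalized model requires expectations under that model. PCD (Younes, 1988; Tieleman, 2008) estimates them from Markov chains that run alongside the optimizer. In its replay-buffer form (Du and Mordatch, 2019), it stores many chains and advances only a few at each iteration. The standard justification is that the parameter moves slowly, so the chains stay near equilibrium.

Existing theory follows this justification. Younes (1988, 1999) proves convergence using the ergodicity of the sampler at every parameter visited. Quantitative results assume geometric ergodicity (Atchadé et al., 2017; De Bortoli et al., 2021) or a set of fast-mixing parameters (Domke, 2015). The recent bounds of Oliva et al. (2025) assume dissipativity and separated time scales. None of these gives a polynomial guarantee for a low-temperature Ising model. There is also a real obstruction. Chains started from noise let PCD see the data only through sufficient statistics, and recovering parameters from those is computationally hard in general (Bresler et al., 2014; Montanari, 2015).

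Starting the chains at the data might avoid this obstruction, and Borisenko et al. (2019) report that such persistent chains work well in experiments. Guarantees for data-based initialization are known in two other settings. Contrastive divergence (CD) returns to the data at every iteration (Hinton, 2002; Jiang et al., 2018; Glaser et al., 2024). Koehler et al. (2025) run a sampler for a model that has already been learned. In both settings the chains do not carry past parameter errors back to the learner. In PCD they do, and a chain that does not mix never forgets them. A Grönwall argument for this feedback grows exponentially with the number of steps per chain. To our knowledge, it has remained open whether PCD learns in polynomial time without mixing.

We answer this question by adapting an idea of Sahin et al. (2026). Building on Balasubramanian et al. (2022) and Cutkosky and Orabona (2019), they analyze Langevin samplers driven by momentum estimators. They bound the growth of relative entropy by a squared estimation error, and they absorb that error with a quadratic Lyapunov term for the moving average. Their argument needs $O(1)$ samples per step and no isoperimetric inequality. We observe that in PCD *the buffer itself is a moving average* of past parameter errors, with one momentum coefficient for each eigenmode of the sampler. Its quadratic energy cancels the feedback for every value of that coefficient. Relative entropy then controls the nonlinear remainder.

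Our contributions are as follows.

- We prove a parametric rate for the last iterate of PCD without a mixing assumption (Theorem 1).
- We show that, to leading order, the covariance of the averaged iterate is at most the inverse of the Fisher information that has decorrelated during the run (Theorem 2).
- We prove that $m$ data-initialized chains cannot beat error $1/\sqrt{m+1}$ in general, however large the dataset (Theorem 3).
- We deduce polynomial-time learning of Ising models of any bounded width (Corollary 1).

**Table 1.** Guarantees for contrastive training, and what they require of the sampler.

| Result | Algorithm | Mixing requirement | Guarantee |
|---|---|---|---|
| Younes (1988, 1999) | PCD | ergodicity | almost sure convergence |
| Oliva et al. (2025) | noisy Langevin PCD | dissipativity, separated time scales | weak error bounds |
| Glaser et al. (2024) | averaged CD | restricted spectral gap, chain length growing with $n$ | $4\times$ Cramér–Rao |
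| Theorem 1 | PCD | none | squared error $\tilde O(1/n)$ |
| Theorem 2 | averaged PCD | none for the expansion; decorrelated statistics for efficiency | $1\times$ Cramér–Rao |

## 2 Preliminaries

### 2.1 Persistent Contrastive Divergence

Let $p_\theta(x)\propto\nu(x)e^{\theta\cdot\phi(x)}$ on a finite set $\mathcal X$, where $\nu>0$ and $\phi:\mathcal X\to\mathbb R^D$. Let $\Theta$ be compact and convex with diameter at most $M$, where $M\ge1$. The data $Z^1,\dots,Z^n$ are independent draws from $\pi=p_{\theta^*}$, with $\theta^*\in\Theta$. The sampler is a family of Markov kernels $P_\theta$, and $P=P_{\theta^*}$.

PCD starts from any fixed $\theta_0\in\Theta$ and from the buffer $X_0^i=Z^i$. At iteration $k$ it draws independent uniform indices $i_k,j_k\in\{1,\dots,n\}$ and sets
$$
\begin{aligned}
X_{k+1}^{i_k}&\sim P_{\theta_k}(X_k^{i_k},\cdot),\qquad Y_k=\phi(X_{k+1}^{i_k})-\phi(Z^{j_k}),\\
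\theta_{k+1}&=\mathrm{Proj}_\Theta(\theta_k-\eta_kY_k),\qquad \eta_k=\frac{c}{k+1}.
\end{aligned}\tag{1}
$$
The other chains are unchanged. We run $N=nT$ iterations for an integer $T\ge1$, so each chain takes $T$ steps on average. Adding a constant to $\phi$ does not affect (1), so we assume $\pi\phi=0$. Here $\pi g$ denotes the mean of $g$ under $\pi$.

### 2.2 The Buffer as a Momentum Variable

Put $\delta_k=\theta_k-\theta^*$, $L=I-P$ and $Q=I-L/n$. Define functions $y_k:\mathcal X\to\mathbb R$ by
$$
y_0=0,\qquad y_{k+1}=Qy_k+\tfrac1n\,\delta_k\cdot\phi.\tag{2}
$$
Heuristically, the buffer has density $1+Ly_k$ relative to $\pi$, to first order. On an eigenspace of $L$ with eigenvalue $z$, (2) is a momentum recursion with coefficient $\beta_z=1-z/n$. Slow mixing means that some $\beta_z$ is extremely close to one. Our estimates hold uniformly in $z\in[0,1]$.

## 3 PCD Without Mixing

### 3.1 Parametric Rate

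**Assumption 1.** For all $x,y\in\mathcal X$ and $\theta,\theta'\in\Theta$, we have $|\phi(x)-\phi(y)|\le1$, $p_\theta P_\theta=p_\theta$, and
$$\mathrm{KL}\big(P_\theta(x,\cdot)\,\|\,P_{\theta'}(x,\cdot)\big)\le|\theta-\theta'|^2.$$
The operator $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$.

**Assumption 2.** For some $\mu\in(0,1]$, the field $h(\theta)=\pi(P_\theta\phi-\phi)$ satisfies $h(\theta)\cdot(\theta-\theta^*)\ge\mu|\theta-\theta^*|^2$ on $\Theta$.

Both assumptions concern a single step of the sampler, and both can hold for reducible kernels. Section 4 verifies them for Gibbs sampling.

**Theorem 1 (Informal).** *Under Assumptions 1 and 2, take $c=4/\mu$ and $n\ge\tilde\Omega((D+M)T^2/\mu^2)$. Outside an event of probability $\tilde O(T^3/(\mu^4n))$, the mean squared error of $\theta_N$ is*
$$O\Big(\frac{1}{\mu^2n}\Big(1+\frac{\log N}{T}\Big)\Big).$$

**Remark 1.** The error bound does not grow with $T$, and the failure probability grows only polynomially. For a fixed model, $T$ may be nearly $n^{1/3}$. The mixing time appears nowhere. Formal statements and proofs are in Appendix B.

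### 3.2 Statistical Efficiency

Persistent chains are meant to recover the efficiency of maximum likelihood. To quantify this, let $\psi_l=Q^lP\phi$ and define
$$
F=\pi[\phi\phi^\top],\qquad A=\pi[(L\phi)\phi^\top],\qquad F_T=\pi[(\phi-\psi_N)\phi^\top].
$$
Then $A\preceq F_T\preceq F$. The matrix $F$ is the Fisher information, and $F_T$ is the part of it that decorrelates in about $T$ steps.

Let $\sigma$ be the spectral measure of $L$ with respect to $\phi$, so that $\pi[\phi\cdot g(L)\phi]=\int g\,d\sigma$. Its mass is at most one. The quantity
$$
\omega_T=\int\min\{Tz,\,1/(Tz)\}\,\sigma(dz)
$$
measures the variance of $\phi$ carried by modes with relaxation time near $T$. Much faster and much slower modes both contribute little.

**Theorem 2 (Informal).** *Suppose in addition that $\theta^*$ is interior to $\Theta$. For a suitable $c$ and polynomially large $n$, the average $\bar\theta=\frac1N\sum_{k<N}\theta_k$ satisfies, outside an event of small probability,*
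$$
\bar\theta-\theta^*=F_T^{-1}\hat s+\frac{1}{\mu\sqrt n}\,O\Big(\frac{\sqrt{\omega_T}}{\mu}+\sqrt{\frac{\log N}{T}}\Big),
$$
*where $\hat s=\frac1n\sum_i(\phi-\psi_N)(Z^i)$. The leading term is centered and has covariance at most $F_T^{-1}/n$.*

**Remark 2.** Summing two geometric series gives $\sum_j\omega_{2^j}\le4$ for every sampler. Hence $\omega_T$ is small at all but a few dyadic horizons. If $\sigma([0,\gamma))\le\iota$, then
$$\omega_T\le\frac1{T\gamma}+\iota,\qquad \operatorname{tr}(F-F_T)\le e^{-T\gamma}+\iota.$$
In this case PCD attains the Cramér–Rao bound up to errors controlled by $1/(T\gamma)$ and $\iota$, however slow the remaining modes are.

### 3.3 Necessity of Data-Based Initialization

**Theorem 3 (Informal).** *There are one-parameter families satisfying Assumptions 1 and 2, with $\mu$ an absolute constant, on which PCD with only $m$ data-initialized chains has error $\Omega(1/\sqrt{m+1})$. This holds for every learning rate and dataset size, throughout a running time that can be made arbitrarily long.*

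Thus the dependence on the buffer size in Theorem 1 is optimal for $T\ge\log N$. With $m=0$, no guarantee of this kind is possible.

## 4 Application to Ising Models

A *Gibbs sampler* on a product space draws a block of coordinates from a fixed distribution and resamples it from its conditional law under $p_\theta$.

**Proposition 1.** *If $|\phi(x)-\phi(y)|\le1$ for all $x,y$ and $A\succ0$, then every Gibbs sampler satisfies Assumptions 1 and 2 with $\mu=\lambda_{\min}(A)/(1+M)$.*

An Ising model on $\{\pm1\}^d$ has log-density $\sum_{i<j}J_{ij}x_ix_j+\sum_iJ_ix_i$, up to a constant. Its width is $\max_i(|J_i|+\sum_{j\ne i}|J_{ij}|)$.

**Corollary 1.** *Let $\pi$ be an Ising model of width at most $W$. For every $T$ and $\epsilon\in(0,1)$, PCD with single-site Gibbs updates, suitable $\Theta$ and $c$, and $n=\mathrm{poly}(d,e^W,T,1/\epsilon)$ satisfies $\mathrm{KL}(\pi\|p_{\theta_N})\le\epsilon$ with probability at least $1-\epsilon$.*

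For a large constant $W$, this class contains models from which approximate sampling is NP-hard (Sly and Sun, 2012). Dedicated estimators learn it from fewer samples (Vuffray et al., 2016; Klivans and Meka, 2017). What is new here is that PCD also succeeds.

To illustrate Theorem 2, fit all pair couplings to a zero-field Curie–Weiss model at a fixed low temperature, with $d$ odd. The Gibbs sampler needs exponential time to mix, but its quotient by the global spin flip mixes in $O(d\log d)$ steps (Levin et al., 2010). Pair statistics are invariant under the flip, so Remark 2 applies with $\iota=0$ and $\gamma=\Omega(1/(d\log d))$. PCD therefore reaches the Cramér–Rao covariance, to any inverse-polynomial relative accuracy, in polynomial time.

## 5 Conclusion

Data-initialized PCD learns well-specified exponential families at the parametric rate without mixing, and it is efficient once the statistics decorrelate. Our results concern the projected replay-buffer algorithm with a reversible sampler, over polynomial horizons. They do not cover latent variables, misspecified models, or the variant that advances every chain at every iteration.

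# Appendix

## A Discussion on Assumptions

- The constants equal to one in Assumption 1 are a normalization, obtained by rescaling $\phi$ and $\theta$. Any reversible kernel becomes positive semidefinite when it is made lazy.
- The field $h$ in Assumption 2 is the population gradient estimate of one-step CD. For Gibbs sampling it is the gradient of the negative log-pseudolikelihood (Hyvärinen, 2006).
- For any kernel satisfying Assumption 1, Lemma 1 gives $|h(\theta)-A(\theta-\theta^*)|\le2|\theta-\theta^*|^2$. So Assumption 2 holds near $\theta^*$ whenever $A\succ0$. Conversely, Assumption 2 implies $A\succeq\mu I$ when $\theta^*$ is interior.

## B Theorems and Lemmas

### B.1 Notation

Throughout, $C$ denotes an absolute constant, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Let $\mathcal F_k$ be generated by the data and the first $k$ iterations. Let $\hat p_k$ be the empirical measure of the buffer, and put $U_k=\hat p_k-\pi$.

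The convex hull $\mathcal C$ of $\phi(\mathcal X)$ contains $0$ and has diameter at most one. Define
$$
\chi_l=\frac1N\sum_{j<l}\psi_j,\qquad \Psi=\{\phi\}\cup\{\psi_l,\chi_l:0\le l\le N\},\qquad \Gamma g(x)=\sum_yP(x,y)|g(y)-g(x)|^2.
$$
Since $Q$ is a Markov kernel, every $g\in\Psi$ takes values in $\mathcal C$. Hence $0\le\Gamma g\le1$. Also $\pi\Gamma g=2\pi[g\cdot Lg]$.

By Pinsker's inequality and a maximal coupling, every $g$ with values in $\mathcal C$ or in $[0,1]$ satisfies
$$
\sup_x|(P_\theta-P_{\theta'})g(x)|\le|\theta-\theta'|.\tag{3}
$$

**Parameters.** Fix $c\ge4/\mu$ and $0<\kappa\le\mu/32$. Put $\rho=\kappa/T$ and $\Lambda=M+(D+3)\log(3MN)$. Lemmas 2–4 assume that
$$
n\rho^2\ge16\Lambda.\tag{4}
$$
Let $r$ be the largest number in $[0,1]$ such that $\Theta$ contains the ball of radius $r$ around $\theta^*$.

**Stopping time.** Call time $k$ *regular* if, for all $g\in\Psi$ and $\theta\in\Theta$,
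$$
|U_k(P_\theta-P)g|\le\rho|\theta-\theta^*|+3/N,\qquad |U_k\Gamma g|\le\rho.\tag{5}
$$
Let $\tau$ be the first $k<N$ that is irregular or has $\sum_{j\le k}|\delta_j|>\rho N$. Set $\tau=N$ if there is no such $k$. Define
$$
\mathcal E=\{\tau=N\},\qquad S=\sum_{k<\tau}|\delta_k|^2.
$$
By construction, $\sum_{k<\tau}|\delta_k|\le\rho N=\kappa n$.

### B.2 Lemmas

The first lemma is a discrete fluctuation–dissipation identity (Kubo, 1966), with an explicit remainder.

**Lemma 1.** *If $g$ takes values in $\mathcal C$, $\theta\in\Theta$ and $\delta=\theta-\theta^*$, then*
$$\big|\pi(P_\theta-P)g-\pi[(Lg)\phi^\top]\delta\big|\le2|\delta|^2.$$

*Proof.* Invariance of $\pi$ under $P$ and of $p_\theta$ under $P_\theta$ gives
$$
\pi(P_\theta-P)g=(\pi-p_\theta)(P_\theta-I)g=(p_\theta-\pi)Lg+(\pi-p_\theta)(P_\theta-P)g.
$$
For any $f$ with $|f|\le1$, consider $u(s)=p_{\theta^*+s\delta}f$. Differentiating the exponential tilt gives $|u'|\le|\delta|$, $|u''|\le2|\delta|^2$ and $u'(0)=\pi[f\phi^\top]\delta$.

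Taking $f=Lg$ shows that the first term is within $|\delta|^2$ of $\pi[(Lg)\phi^\top]\delta$. The second term is at most $|\delta|^2$, by (3) and the bound on $u'$. $\square$

Next we bound the relative entropy of the whole trajectory by the accumulated squared error.

**Lemma 2.** $\mathbb P(\mathcal E^c)\le20T^2(\mathbb ES+1)/(\kappa^2n)$.

*Proof.* We define two further laws on trajectories, under both of which $\theta_k$ still follows (1). Under $\mathbb Q$, every chain update uses $P$. Under $\mathbb P'$, update $k$ uses $P_{\theta_k}$ if $k<\tau$, and $P$ otherwise. The laws $\mathbb P$ and $\mathbb P'$ agree on $\mathcal F_\tau$. The chain rule and Assumption 1 give
$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le\mathbb ES.$$

Under $\mathbb Q$, the chains at any fixed time are independent with law $\pi$. If $|f|\le1$, then $\mathbb E_{\mathbb Q}|U_kf|\le n^{-1/2}\le\rho/2$. McDiarmid's inequality therefore gives
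$$\mathbb Q(|U_kf|>\rho)\le e^{-n\rho^2/8}.$$
Choose a $1/N$-net of $\Theta$ with at most $(3MN)^D$ points. Apply the last bound to $\Gamma g$ and to $(P_{\theta'}-P)g/|\theta'-\theta^*|$, for every $k<N$, every $g\in\Psi$ and every net point $\theta'\ne\theta^*$. There are at most $e^\Lambda$ such events. If none occurs, (3) shows that (5) holds at every $k<N$.

Let $\mathcal I$ be the event that some $k<N$ is irregular. By (4), $\mathbb Q(\mathcal I)\le e^{-n\rho^2/16}$. Applying data processing to the indicator of $\mathcal I$ gives
$$
\mathbb P'(\mathcal I)\le\frac{\mathrm{KL}(\mathbb P'\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal I))}\le\frac{16(\mathbb ES+1)}{n\rho^2}.
$$
This bounds the $\mathbb P$-probability of stopping at an irregular time.

If instead the sum condition causes the stop, then $\sum_{j<\tau}|\delta_j|>\rho N-M\ge\rho N/2$, by (4). Cauchy–Schwarz gives $S\ge\rho^2N/4$. By Markov's inequality, this has probability at most $4\mathbb ES/(\rho^2N)$. Adding the two bounds proves the lemma. $\square$

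We now separate the mean update into curvature, memory, noise and remainder. Put
$$G_k=\mathbb E[Y_k\mid\mathcal F_k],\qquad \xi_j(g)=\hat p_{j+1}g-\mathbb E[\hat p_{j+1}g\mid\mathcal F_j],$$
and define
$$
m_k=\frac1n\sum_{j<k}\pi[(L\psi_{k-1-j})\phi^\top]\delta_j,\qquad w_k=U_0(\psi_k-\phi)+\sum_{j<k\wedge\tau}\xi_j(\psi_{k-1-j}).
$$

**Lemma 3.** *For $k<\tau$ we have $G_k=h(\theta_k)+m_k+w_k+e_k$, where*
$$
|e_k|\le\rho|\delta_k|+\frac1n\sum_{j<k}\big(\rho|\delta_j|+2|\delta_j|^2\big)+\frac6n.\tag{6}
$$
*For $k\le N$ and deterministic $g_0,\dots,g_{k-1}\in\Psi$,*
$$
\mathbb E\Big|\sum_{j<k\wedge\tau}\xi_j(g_j)\Big|^2\le\frac1{n^2}\sum_{j<k}\pi\Gamma g_j+\frac{2\kappa}n.\tag{7}
$$
*Moreover, $\mathbb E|w_k|^2\le4/n$ for all $k<N$.*

*Proof.* Since $G_k=\hat p_kP_{\theta_k}\phi-\hat p_0\phi$, we have
$$
G_k=h(\theta_k)+U_k\psi_0-U_0\phi+U_k(P_{\theta_k}-P)\phi.
$$
One step of (1) gives, for every $g$,
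$$U_{j+1}g=U_jQg+\tfrac1n\hat p_j(P_{\theta_j}-P)g+\xi_j(g).$$
Take $g=\psi_{k-1-j}$ and sum over $j<k$. The sum telescopes to
$$
U_k\psi_0=U_0\psi_k+\sum_{j<k}\xi_j(\psi_{k-1-j})+\frac1n\sum_{j<k}(\pi+U_j)(P_{\theta_j}-P)\psi_{k-1-j}.
$$
Apply Lemma 1 to the terms involving $\pi$, and (5) to those involving $U_j$ or $U_k$. The additive errors total at most $3/n+3/N\le6/n$. This proves (6).

Only one chain moves at each iteration. Thus, for $j<\tau$, (3) and (5) give
$$
\mathbb E[|\xi_j(g)|^2\mid\mathcal F_j]\le\frac{\hat p_j\Gamma g+|\delta_j|}{n^2}\le\frac{\pi\Gamma g+\rho+|\delta_j|}{n^2}.
$$
Martingale increments are orthogonal, and $\sum_{j<\tau}(\rho+|\delta_j|)\le2\kappa n$. This proves (7).

Finally, the spectral theorem gives
$$
\sum_{l\ge0}\pi\Gamma\psi_l=2\int z(1-z)^2\sum_{l\ge0}\beta_z^{2l}\,\sigma(dz)\le2n,
$$
because $z\sum_l\beta_z^l=n$ for $z>0$, and the integrand vanishes at $z=0$. The term $U_0(\psi_k-\phi)$ has second moment at most $1/n$ and is orthogonal to the martingale. Hence $\mathbb E|w_k|^2\le(3+2\kappa)/n\le4/n$. $\square$

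The memory $m_k$ need not be small compared with the curvature. The next lemma cancels it using the energy of the momentum variable (2). In control-theoretic terms, this energy is a storage function (Willems, 1972). Define
$$
H_k=\frac n2\langle y_k,LPQ^{-1}y_k\rangle\ge0,\qquad V_k=\frac{k}{2c}|\delta_k|^2+H_k.
$$
Define the projection correction $v_k$ by $\theta_{k+1}=\theta_k-\eta_kY_k+\eta_kv_k$.

**Lemma 4.** *With $B=9T/\mu+c\log N$,*
$$
\mathbb EV_\tau+\frac\mu2\,\mathbb ES+r\,\mathbb E\sum_{k<\tau}|v_k|\le B.\tag{8}
$$
*In particular, $\mathbb P(\mathcal E^c)\le60T^2B/(\mu\kappa^2n)$.*

*Proof.* Let $f_k=\delta_k\cdot\phi$, so that $\|f_k\|\le|\delta_k|$. Unrolling (2) and using self-adjointness gives $\delta_k\cdot m_k=\langle f_k,LPy_k\rangle$.

The operators $L,P,Q$ commute. They satisfy $0\preceq LP\preceq I/4$ and $Q\preceq Q^{-1}\preceq2I$. Therefore
$$
\begin{aligned}
H_{k+1}&=\frac n2\langle y_k,LPQy_k\rangle+\langle f_k,LPy_k\rangle+\frac1{2n}\langle f_k,LPQ^{-1}f_k\rangle\\
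&\le H_k+\delta_k\cdot m_k+\frac{|\delta_k|^2}{4n}.
\end{aligned}\tag{9}
$$

The projection satisfies $v_k\cdot(\theta-\theta_{k+1})\ge0$ for all $\theta\in\Theta$. When $v_k\neq0$, choosing $\theta=\theta^*-rv_k/|v_k|$ gives $v_k\cdot\delta_{k+1}\le-r|v_k|$. Since $|Y_k|\le1$, it follows that
$$
|\delta_{k+1}|^2+2\eta_kr|v_k|\le|\delta_k-\eta_kY_k|^2\le|\delta_k|^2-2\eta_k\delta_k\cdot Y_k+\eta_k^2.
$$
Divide by $2\eta_k$, add (9), and take conditional expectations on $\{k<\tau\}$. By Lemma 3, the two terms $\delta_k\cdot m_k$ cancel. Assumption 2 then yields
$$
\mathbb E[V_{k+1}+r|v_k|\mid\mathcal F_k]\le V_k-\Big(\mu-\frac1{2c}-\frac1{4n}\Big)|\delta_k|^2+|\delta_k|\big(|w_k|+|e_k|\big)+\frac{\eta_k}2.
$$

Both $1/(2c)$ and $1/(4n)$ are at most $\mu/8$, and $|\delta_k||w_k|\le\mu|\delta_k|^2/8+2|w_k|^2/\mu$. For the remainder, use (6) together with $\sum_{k<\tau}|\delta_k|\le\kappa n$ and $(\sum_{k<\tau}|\delta_k|)^2\le NS$:
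$$
\sum_{k<\tau}|\delta_k||e_k|\le\rho S+\kappa S+2\kappa S+6\kappa\le\frac\mu8S+1.
$$
Now sum over $k<\tau$, using $V_0=0$ and $\mathbb E|w_k|^2\le4/n$. The left side of (8) is at most
$$\frac{8T}{\mu}+1+\frac c2(1+\log N)\le B.$$
The probability bound follows from Lemma 2. $\square$

### B.3 Theorems

#### B.3.1 Proof of Theorem 1 (parametric rate)

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $c=4/\mu$, and $n\ge2^{14}\Lambda T^2/\mu^2$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CT^2(T+\log N)/(\mu^4n)$ such that*
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(|\theta_N-\theta^*|^2+\frac1N\sum_{k<N}|\theta_k-\theta^*|^2\Big)\Big]\le\frac{C}{\mu^2n}\Big(1+\frac{\log N}T\Big).
$$

*Proof.* Take $\kappa=\mu/32$. Then (4) holds and $B=(9T+4\log N)/\mu$. On $\mathcal E$ we have $|\delta_N|^2\le2cV_\tau/N$ and $\sum_{k<N}|\delta_k|^2=S$. By Lemma 4, the left side is at most $2cB/N+2B/(\mu N)$. The same lemma bounds $\mathbb P(\mathcal E^c)$. $\square$

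#### B.3.2 Proof of Theorem 2 (efficiency)

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $r>0$. Let $T\ge4\log N$, $c=T/(\mu\log N)$, and $n\ge2^{14}\Lambda T^4/(\mu^4r^2)$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CT^5/(\mu^4n)$ such that*
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,|\bar\theta-\theta^*-F_T^{-1}\hat s|\big]\le\frac{C}{\mu\sqrt n}\Big(\frac{\sqrt{\omega_T}}\mu+\sqrt{\frac{\log N}T}\Big).
$$
*Moreover, $\mathbb E\hat s=0$ and $\mathrm{Cov}(F_T^{-1}\hat s)\preceq F_T^{-1}/n$.*

*Proof.* The operator $I-PQ^N$ has spectrum in $[0,1]$, so its square is dominated by itself. This gives $\mathrm{Cov}(\hat s)\preceq F_T/n$, and hence the covariance claim. Also $\mathbb E\hat s=\pi(\phi-\psi_N)=0$.

Take $\kappa=\mu/(32T)$. Then (4) holds, $c\ge4/\mu$, and $B=10T/\mu$. Lemma 4 gives the stated probability bound, together with
$$
\mathbb E\frac SN\le\frac{20}{\mu^2n},\qquad \mathbb E[\mathbf 1_{\mathcal E}|\delta_N|^2]\le\frac{20c}{\mu n},\qquad \mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}N\sum_{k<N}|v_k|\Big]\le\frac{10}{\mu rn}.\tag{10}
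$$
Following Polyak and Juditsky (1992), we average the update equation. A bar denotes the average over $k<N$. Write $a\approx b$ if
$$\mathbb E[\mathbf 1_{\mathcal E}|a-b|]\le \frac C{\sqrt n}\Big(\frac{\sqrt{\omega_T}}\mu+\sqrt{\frac{\log N}T}\Big).$$
The hypothesis on $n$ makes both $T/(\mu^2n)$ and $1/(\mu rn)$ at most $(nT)^{-1/2}$. Terms of these sizes are therefore negligible.

*Step 1: $\bar G\approx0$.* Summation by parts gives $\bar Y=(\bar\delta-\delta_N)/c+\bar v$. By (10) and $c\mu=T/\log N$, we get $\bar Y\approx0$. The difference $\bar Y-\bar G$ is an average of martingale increments, so its second moment is at most $1/N$.

*Step 2: $\bar e\approx0$.* On $\mathcal E$, (6) gives $|\bar e|\le2\kappa\sqrt{S/N}+2S/n+6/n$. Now apply (10) and $\kappa/\mu\le1/T$.

*Step 3: curvature and memory.* By Lemma 1, the average of $h(\theta_k)$ is within $2S/N$ of $A\bar\delta$ on $\mathcal E$. Put $F^{(l)}=\pi[(\phi-\psi_l)\phi^\top]$, so that $F^{(0)}=A$ and $F^{(N)}=F_T$. Since $L\psi_l/n=\psi_l-\psi_{l+1}$, exchanging the order of summation gives
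$$
A\bar\delta+\bar m=\frac1N\sum_{j<N}F^{(N-1-j)}\delta_j.
$$
For $l<N$ we have $0\le\beta_z^l-\beta_z^N\le Tz$. We also have $\frac1N\sum_{l<N}\beta_z^{2l}\le1/(Tz)$. Hence
$$
\frac1N\sum_{l<N}\|\psi_l-\psi_N\|^2\le\int\min\{(Tz)^2,1/(Tz)\}\,\sigma(dz)\le\omega_T.\tag{11}
$$
The operator norm of $F_T-F^{(l)}$ is at most $\|\psi_l-\psi_N\|$. Cauchy–Schwarz, (10) and (11) now give $A\bar\delta+\bar m\approx F_T\bar\delta$.

*Step 4: $\bar w\approx-\hat s$.* On $\mathcal E$,
$$
\bar w=-\hat s+U_0(\chi_N-\psi_N)+\sum_{j<\tau}\xi_j(\chi_{N-1-j}).
$$
By Jensen's inequality and (11), the middle term has second moment at most $\omega_T/n$. For $l\le N$, the spectral theorem gives
$$
\pi\Gamma\chi_l\le2\int z\min\{1,1/(Tz)\}^2\,\sigma(dz)=\frac{2\omega_T}T.
$$
By (7), the last sum has second moment at most $2(\omega_T+\kappa)/n$, and $\kappa\le1/T$.

Averaging the decomposition of Lemma 3 and combining the four steps gives $F_T\bar\delta\approx\hat s$. The theorem follows because $F_T\succeq A\succeq\mu I$. $\square$

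#### B.3.3 Proof of Theorem 3 (lower bound)

**Theorem 3.** *There are absolute constants $c_0,\mu_0>0$ with the following property. For every integer $m\ge0$ and every $\zeta\in(0,1/2]$, there are two instances with $D=1$ and irreducible Gibbs samplers that satisfy Assumptions 1 and 2 with $\mu=\mu_0$. Consider any estimator whose access to the instance consists of:*

- *$m$ complete data points;*
- *the values of $\phi$ on any number of further data points;*
- *at most $1/(4\zeta)$ sampler steps, from adaptively chosen states and parameters.*

*On one of the two instances, its error is at least $c_0/\sqrt{m+1}$ with probability at least $1/4$.*

PCD with at most $m$ data-initialized chains, and any number of chains initialized independently of the instance, is an estimator of this kind.

*Proof.* Let $x=(a,b)\in\{0,1\}^2$, $\phi(x)=b$, $\Theta=[-1,1]$, and $\ell(t)=1/(1+e^{-t})$. For $u\in[0,1/4]$, define $\pi_u$ by
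$$
\pi_u(b=1\mid a)=\ell(u+2a-1),\qquad \pi_u(a=1)=\frac{1/2-\ell(u-1)}{\ell(u+1)-\ell(u-1)}.
$$
Then $\pi_u(b=1)=1/2$ for every $u$. Take the base measure $\nu_u(x)=\pi_u(x)e^{-ub}$, so that $\theta^*=u$.

The sampler resamples $a$ with probability $\zeta$, and otherwise resamples $b$. The variance of $b$ given $a$ is bounded below by an absolute constant. Proposition 1 therefore supplies $\mu_0$.

Compare the instances $0$ and $u$. In both, the further values of $\phi$ are fair bits, and an update of $b$ draws from $\mathrm{Bernoulli}(\ell(\theta+2a-1))$. The probabilities $\pi_u(x)$ are smooth in $u$ and bounded away from zero, so $\mathrm{KL}(\pi_0\|\pi_u)\le Cu^2$.

Choose $u=2c_0/\sqrt{m+1}$ with $c_0$ small. By Pinsker's inequality, the complete data points can be coupled to agree with probability at least $3/4$. The two runs can then be coupled until the first update of $a$. Such an update occurs with probability at most $1/4$.

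The laws of the two outputs are thus within total variation distance $1/2$. So the probability that the output is at least $u/2$ under instance $0$, plus the probability that it is below $u/2$ under instance $u$, is at least $1/2$. $\square$

#### B.3.4 Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Every block update preserves $p_\theta$. The operator $P$ is an average of conditional expectations, so it is self-adjoint and positive semidefinite.

Two conditional laws at $\theta$ and $\theta'$ differ by an exponential tilt whose exponent has range at most $|\theta-\theta'|$. Hoeffding's lemma bounds their relative entropy by $|\theta-\theta'|^2/8$. Convexity extends this bound to the average over blocks, which gives Assumption 1.

Let $\mathcal B$ be the random block, let $x\sim\pi$, and put $\delta=\theta-\theta^*$. Differentiating the conditional mean gives
$$
\delta\cdot h(\theta)=\mathbb E\int_0^1\mathrm{Var}_{\theta^*+s\delta}(\delta\cdot\phi\mid x_{-\mathcal B})\,ds.
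$$
The conditional density at $\theta^*+s\delta$ is at least $e^{-s|\delta|}$ times the one at $\theta^*$. The variances obey the same inequality, because a variance is a minimum of mean squared deviations. At $s=0$, the expected conditional variance equals $\delta^\top A\delta$. Finally, $\int_0^1e^{-s|\delta|}ds\ge1/(1+|\delta|)\ge1/(1+M)$. $\square$

*Proof of Corollary 1.* Let $\phi$ list the monomials $x_ix_j$ ($i<j$) and $x_i$, each divided by $2d$. Its range has diameter at most one. Here $\theta^*=2dJ$, so $|\theta^*|\le2d^{3/2}W$. Take $\Theta$ to be the centered ball of radius $2d^{3/2}W+1$.

Under $\pi$, every single-site conditional variance is at least $\cosh^{-2}W\ge e^{-2W}$. For a direction $u$, set $g_j(x)=u_j+\sum_{i\ne j}u_{ij}x_i$. Then
$$
u^\top Au\ge\frac{e^{-2W}}{4d^3}\sum_j\|g_j\|^2.
$$
Conditioning on $x_{-i}$ gives $\|g_j\|^2\ge e^{-2W}u_{ij}^2$. The triangle inequality then gives $|u_j|\le de^W\|g_j\|$. Consequently,
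$$u_j^2+\sum_{i\ne j}u_{ij}^2\le2d^2e^{2W}\|g_j\|^2.$$
Summing over $j$ shows that $\lambda_{\min}(A)\ge e^{-4W}/(8d^5)$.

By Proposition 1, the quantities $1/\mu$, $M$ and $D$ are polynomial in $d$ and $e^W$. Hoeffding's lemma gives $\mathrm{KL}(\pi\|p_{\theta_N})\le|\theta_N-\theta^*|^2/8$. Theorem 1 and Markov's inequality complete the proof. $\square$
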